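\documentclass[11pt]{article}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{mathpazo,xcolor,empheq,enumitem}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pro}{\operatorname{P}}
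\newcommand{\dist}{\operatorname{dist}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily On angles and convergence curves of\\ alternating projections in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two closed linear subspaces, the spectral theorem describes every
convergence curve that alternating projections can produce. For convex cones,
the minimal angle gives an upper bound on the rate, and Hundal showed in 2004
that norm convergence may fail when this angle is zero.

We determine all convergence curves for closed convex cones with trivial
intersection. A sequence $(\alpha_k)$ in $\left]0,\pi/2\right[$ is the sequence
of angles between consecutive iterates, for some such pair of cones with minimal
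angle $\theta$, if and only if $\alpha_k\geq\theta$, the quotients
$\sin\alpha_{k+1}/\tan\alpha_k$ are nondecreasing, and
$\sum\alpha_k/\sqrt{k+1}=\infty$. The iterates converge in norm exactly when
$\sum\alpha_k^2=\infty$, so Hundal's phenomenon occupies the gap between these
two series. For arbitrary closed convex sets, intersecting or not, we find all
sequences of step lengths and, for each of them, all possible limit behaviours.
This gives the exact decay threshold that forces norm convergence. We also
extend the dichotomy between linear and arbitrarily slow convergence from
subspaces to cones with trivial intersection.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our standing assumption is that
\begin{empheq}[box=\mybluebox]{equation*}
\text{$\HH$ is a real Hilbert space},
\end{empheq}
whose inner product and norm are written $\innp{\cdot,\cdot}$ and
$\norm{\cdot}$. Sequences are indexed by $\NN=\{0,1,2,\ldots\}$.

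Given nonempty closed convex subsets $C_1$ and $C_2$ of $\HH$, the method of
alternating projections generates
\begin{equation}\label{eq:AP}
x_0\in C_1,\qquad x_{2k+1}:=\Pro_{C_2}x_{2k},\qquad x_{2k+2}:=\Pro_{C_1}x_{2k+1}.
\end{equation}
For linear subspaces the method is completely understood. The iterates converge
in norm by von Neumann's theorem. The worst-case rate is determined by the
Friedrichs angle \cite{KW}, and convergence is arbitrarily slow when that angle
is zero \cite{BDH}. The possible sequences of squared errors are the moment
sequences of finite measures on $\left[0,1\right[$.

Much less is known for convex sets. Deutsch and Hundal \cite{DH2,DH3} defined
angles for such sets and derived upper bounds on the rate. With these bounds as
their chief motivation, Bauschke, Ouyang and Wang \cite{BOW} characterized the
pairs of closed convex cones whose minimal angle is positive. They showed that a
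trivial intersection is enough if one of the cones is finite-dimensional. In
general it is not enough, and Hundal \cite{Hundal} found a hyperplane and a cone
that meet only at $0$ and for which \eqref{eq:AP} does not converge in norm; see
also \cite{BT,Kopecka,MR}.

Two basic questions remain. Which convergence curves are compatible with a given
minimal angle? And how fast must the iterates approach the two sets for norm
convergence to be guaranteed? We answer both. The main results are the following.
\begin{enumerate}
\item[\textbf{R1:}] Theorem~\ref{thm:angles} lists all convergence curves for
closed convex cones with trivial intersection and minimal angle $\theta$. If
$\alpha_k$ is the angle between $x_k$ and $x_{k+1}$, then
$\norm{x_k}=\norm{x_0}\prod_{j<k}\cos\alpha_j$, and the attainable sequences in
$\left]0,\pi/2\right[$ are exactly those for which
\[
\alpha_k\geq\theta,\qquad
\frac{\sin\alpha_{k+1}}{\tan\alpha_k}\ \text{ is nondecreasing},\qquad
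\sum_{k}\frac{\alpha_k}{\sqrt{k+1}}=\infty .
\]
Each such sequence with $\sum_k\alpha_k^2<\infty$ comes from iterates that
converge weakly but not in norm.

\item[\textbf{R2:}] Theorem~\ref{thm:steps} treats arbitrary closed convex sets.
A positive sequence is a sequence of step lengths $d_k=\norm{x_k-x_{k+1}}$ if and
only if it is nonincreasing and log-convex. For every such sequence we decide
which of norm convergence, merely weak convergence, and escape to infinity can
occur. When $d_k\to0$, the step lengths force norm convergence if and only if
$\sum_k d_k/\sqrt{k+1}<\infty$. In particular, the estimate
$d_k=O(k^{-1/2}(\log k)^{-p})$ forces norm convergence for $p>1$ but not for
$p=1$.

\item[\textbf{R3:}] Theorem~\ref{thm:dichotomy} concerns a fixed finite family of
closed convex cones with trivial intersection. Either cyclic projections
converge linearly, or the norms of the iterates can be made to stay above any
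given null sequence, whatever the order of the projections. For two cones, the
minimal angle decides between the alternatives.
\end{enumerate}

The substance of R1 and R2 lies in the constructions, which realize a prescribed
sequence exactly. To our knowledge no such inverse theorem was known for
projections onto convex sets; the model for results of this kind is the theorem
of Greenbaum, Pt\'ak and Strako\v{s} on GMRES \cite{GPS}. The necessary
conditions are elementary and partly known. Log-convexity of the step lengths
was observed by Luke, Teboulle and Thao \cite{LTT}, and B\"ohm and Daniilidis
\cite{BD} showed that alternating projections generate self-contracted sequences.
The closest work in spirit is that of Siegel and Wojtowytsch \cite{SW}. They
studied the possible decay of the energy along convex gradient flows, and found
that finite length of trajectories separates finite from infinite dimensions.

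Three ingredients of our constructions have antecedents. Building the sets from
the orbit is the interpolation viewpoint of \cite{THG}. The orthogonal increments
in Proposition~\ref{prop:strong} were suggested by the gradient flows of
one-homogeneous functionals in \cite{BGMEC}. The Gaussian curve in
Lemma~\ref{lem:spiral} also underlies the Hundal-type examples of Bauschke and
Tung \cite{BT}. For subspaces and the cyclic order, R3 is due to
\cite{BGM,BDH,DHslow}.

Section~\ref{sec:prelim} gathers auxiliary material. Section~\ref{sec:steps}
contains the constructions and the proof of R2. In Section~\ref{sec:cones} we
turn to cones and prove R1 and R3. Section~\ref{sec:appl} draws consequences for
norm convergence.

We write $\mathbf{B}_{\HH}$ and $\mathbf{S}_{\HH}$ for the closed unit ball and
the unit sphere, $\Pro_C$ for the projector onto a nonempty closed convex set
$C$, and $\dist(x,C)$ for the distance from $x$ to $C$. The polar cone of $C$ is
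$C^{\ominus}:=\{u\in\HH : (\forall x\in C)\ \innp{x,u}\leq0\}$. All cones are
nonempty, and $\weakly$ denotes weak convergence. Any remaining notation follows
\cite{BC}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Projectors and the minimal angle}

\begin{fact}{\rm\cite[Theorem~3.16 and Proposition~6.28]{BC}}\label{fact:proj}
Let $C\subseteq\HH$ be nonempty, closed and convex, let $x\in\HH$, and let
$p\in C$. Then $p=\Pro_Cx$ if and only if $\innp{x-p,y-p}\leq0$ for all $y\in C$.
If $C$ is a cone, then this holds if and only if $x-p\in C^{\ominus}$ and
$\innp{x-p,p}=0$.
\end{fact}

\begin{lemma}\label{lem:fejer}
Let $C\subseteq\HH$ be nonempty, closed and convex, and let $x,z\in\HH$. Then
\[
\norm{\Pro_Cx-z}^2\leq\norm{x-z}^2-\dist(x,C)^2+2\dist(x,C)\dist(z,C)
\leq\norm{x-z}^2+\dist(z,C)^2 .
\]
\end{lemma}

\begin{proof}
Put $p:=\Pro_Cx$. Then $\norm{x-z}^2-\norm{p-z}^2=\norm{x-p}^2+2\innp{x-p,p-z}$.
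By Fact~\ref{fact:proj},
$\innp{x-p,p-z}\geq\innp{x-p,\Pro_Cz-z}\geq-\dist(x,C)\dist(z,C)$. This gives the
first inequality, and the second is $2ab-a^2\leq b^2$.
\end{proof}

\begin{definition}{\rm\cite{BOW,DH2}}
The \emph{minimal angle} between closed convex cones $K_1$ and $K_2$ is the
number $\theta\in[0,\pi/2]$ with
\[
\cos\theta=c_0(K_1,K_2):=\sup\{\innp{x,y} : x\in K_1\cap\mathbf{B}_{\HH},\
y\in K_2\cap\mathbf{B}_{\HH}\}.
\]
\end{definition}

By Fact~\ref{fact:proj}, the supremum over $y$ equals $\norm{\Pro_{K_2}x}$. Hence
\begin{equation}\label{eq:c0}
c_0(K_1,K_2)=\sup\{\norm{\Pro_{K_2}x} : x\in K_1\cap\mathbf{B}_{\HH}\}.
\end{equation}

\subsection*{Alternating sequences}

A sequence $(x_k)$ that satisfies \eqref{eq:AP} is called an \emph{alternating
sequence} for $(C_1,C_2)$. Its \emph{steps} and \emph{step lengths} are
\[
q_k:=x_k-x_{k+1}\quad\text{and}\quad d_k:=\norm{q_k}.
\]
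By Fact~\ref{fact:proj},
\begin{equation}\label{eq:basic}
\innp{q_k,x_l-x_{k+1}}\leq0\quad\text{whenever $l-k$ is odd.}
\end{equation}

\begin{fact}{\rm\cite[Theorem~4.8]{BB}}\label{fact:types}
Every alternating sequence is of exactly one of the following types:
\begin{enumerate}
\item[{\rm(S)}] $(x_{2k})$ and $(x_{2k+1})$ converge in norm;
\item[{\rm(W)}] $(x_{2k})$ and $(x_{2k+1})$ converge weakly but not in norm;
\item[{\rm(U)}] $\norm{x_k}\to\infty$.
\end{enumerate}
Type {\rm(U)} occurs if and only if the distance between $C_1$ and $C_2$ is not
attained.
\end{fact}

\begin{definition}
A sequence $(d_k)$ of positive numbers is \emph{admissible} if it is
nonincreasing and log-convex, that is, if the ratios $\gamma_k:=d_{k+1}/d_k$
satisfy $\gamma_k\leq\gamma_{k+1}\leq1$. For an admissible sequence we set
\[
\gamma:=\lim_k\gamma_k,\qquad\delta:=\lim_kd_k,\qquad
e_k:=\sqrt{d_k^2-\delta^2},\qquad w_k:=\sqrt{d_k^2-d_{k+1}^2}.
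\]
\end{definition}

\subsection*{Miscellaneous results}

\begin{fact}{\rm\cite{DDDL}}\label{fact:length}
Let $(z_k)$ be a bounded sequence in a finite-dimensional Hilbert space which is
self-contracted, that is, $\norm{z_k-z_l}\leq\norm{z_j-z_l}$ whenever
$j\leq k\leq l$. Then $\sum_k\norm{z_k-z_{k+1}}<\infty$.
\end{fact}

The next lemma is a form of Stechkin's inequality.

\begin{lemma}\label{lem:stechkin}
Let $(d_k)$ be admissible. Then $(w_k)$ is nonincreasing, and $\sum_kw_k<\infty$
if and only if $\sum_ke_k/\sqrt{k+1}<\infty$.
\end{lemma}

\begin{proof}
Monotonicity follows from $2d_{k+1}^2\leq2d_kd_{k+2}\leq d_k^2+d_{k+2}^2$. Put
$W_n:=2^nw_{2^n}$ and $E_n:=2^{n/2}e_{2^n}$. By Cauchy's condensation test, it
suffices to compare $\sum_nW_n$ with $\sum_nE_n$. Since
$e_k^2=\sum_{j\geq k}w_j^2$, we have
$2^nw_{2^{n+1}}^2\leq e_{2^n}^2\leq\sum_{i\geq n}2^iw_{2^i}^2$. Hence
$W_{n+1}/2\leq E_n\leq\sum_{i\geq n}2^{(n-i)/2}W_i$. Now sum over $n$.
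\end{proof}

\begin{lemma}\label{lem:spiral}
Let $\rho>0$, and let $(b_n)$ be nonnegative numbers with $\sum_nb_n=\infty$ and
$\sum_nb_n^2<\infty$. Then there is a sequence $(y_n)$ in $L^2(\RR)$ such that
$y_n\weakly0$, $\norm{y_n}\to\rho$, and
\[
\norm{y_n-y_{n+1}}=b_n,\qquad\innp{y_n-y_{n+1},y_{n+1}}=0,\qquad
\innp{y_n-y_{n+1},y_i}\leq0\quad(i>n).
\]
\end{lemma}

\begin{proof}
Let $g_\sigma(t):=(2/\pi)^{1/4}\exp(-(t-\sigma)^2)$. Then
$\innp{g_\sigma,g_{\sigma'}}=\exp(-(\sigma-\sigma')^2/2)$, and $g_\sigma\weakly0$
as $\sigma\to\infty$. Define
\[
\rho_n:=\Big(\rho^2+\sum_{i\geq n}b_i^2\Big)^{1/2},\qquad\sigma_0:=0,\qquad
\sigma_{n+1}:=\sigma_n+\sqrt{2\log(\rho_n/\rho_{n+1})},\qquad
y_n:=\rho_ng_{\sigma_n}.
\]
We have $(\sigma_{n+1}-\sigma_n)^2=-\log(1-b_n^2/\rho_n^2)\geq b_n^2/\rho_0^2$.
Thus $\sigma_n\to\infty$, so that $y_n\weakly0$, while
$\norm{y_n}=\rho_n\to\rho$.

Let $i>n$, and put $s:=\sigma_{n+1}-\sigma_n\geq0$ and
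$t:=\sigma_i-\sigma_{n+1}\geq0$. Because $\rho_{n+1}=\rho_n\exp(-s^2/2)$,
\[
\innp{y_n,y_i}=\rho_n\rho_i\exp(-(s+t)^2/2)=\exp(-st)\innp{y_{n+1},y_i}
\leq\innp{y_{n+1},y_i},
\]
with equality for $i=n+1$. Consequently,
$\norm{y_n-y_{n+1}}^2=\rho_n^2-\rho_{n+1}^2=b_n^2$.
\end{proof}

\section{Step lengths of alternating sequences}\label{sec:steps}

We first derive the constraints on the step lengths. We then realize admissible
sequences in three different ways.

\subsection*{Necessary conditions}

\begin{lemma}\label{lem:nec}
Let $(x_k)$ be an alternating sequence and let $k,l\in\NN$. Then the following
hold:
\begin{enumerate}
\item\label{nec:1} $d_{k+1}\leq d_k$ and $d_{k+1}^2\leq d_kd_{k+2}$.
\item\label{nec:2} $d_{k+1}^2-d_{k+2}^2\leq\norm{x_k-x_{k+2}}^2\leq d_k^2-d_{k+1}^2$.
\item\label{nec:3} If $l-k$ is even, then
$\norm{x_k-x_l}^2-\norm{x_{k+2}-x_l}^2\geq d_{k+1}^2-d_l^2$.
\end{enumerate}
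\end{lemma}

\begin{proof}
Apply \eqref{eq:basic} to the pairs of indices $(k+1,k)$ and $(k,k+3)$. This
gives $\innp{q_{k+1},q_k+q_{k+1}}\leq0$ and $\innp{q_k,q_{k+1}+q_{k+2}}\geq0$.
Hence
\begin{equation}\label{eq:sandwich}
d_{k+1}^2\leq-\innp{q_k,q_{k+1}}\leq\innp{q_k,q_{k+2}}\leq d_kd_{k+2}.
\end{equation}

\ref{nec:1}: Use \eqref{eq:sandwich} and $-\innp{q_k,q_{k+1}}\leq d_kd_{k+1}$.

\ref{nec:2}: Insert \eqref{eq:sandwich} and $2d_kd_{k+2}\leq d_k^2+d_{k+2}^2$ into
$\norm{x_k-x_{k+2}}^2=d_k^2+d_{k+1}^2+2\innp{q_k,q_{k+1}}$.

\ref{nec:3}: The point $x_l$ has distance $d_l$ from the set onto which $x_k$ is
projected, and it belongs to the set onto which $x_{k+1}$ is projected. So
Lemma~\ref{lem:fejer} gives $\norm{x_{k+1}-x_l}^2\leq\norm{x_k-x_l}^2+d_l^2$ and
$\norm{x_{k+2}-x_l}^2\leq\norm{x_{k+1}-x_l}^2-d_{k+1}^2$.
\end{proof}

By Lemma~\ref{lem:nec}\ref{nec:1}, if some step length vanishes, then $d_1=0$ and
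the sequence is constant from $x_1$ on. In every other case $(d_k)$ is
admissible.

\subsection*{Three constructions}

The following lemma reduces the task of finding the sets to that of finding the
orbit.

\begin{lemma}\label{lem:real}
Let $(x_k)$ be any sequence in $\HH$, and put $q_k:=x_k-x_{k+1}$ and
$d_k:=\norm{q_k}$. Suppose that, whenever $k<l$ and $l-k$ is odd,
\begin{subequations}
\begin{align}
\innp{q_k,q_l}&\leq-d_{k+1}d_l,\label{eq:realA}\\
\innp{q_k,x_l-x_{k+1}}&\leq0.\label{eq:realB}
\end{align}
\end{subequations}
Then the following hold:
\begin{enumerate}
\item\label{real:1} $(x_k)$ is an alternating sequence for the closed convex
hulls of $\{x_{2k}:k\in\NN\}$ and $\{x_{2k+1}:k\in\NN\}$.
\item\label{real:2} Suppose also that $x_k\weakly0$ and that
$\innp{q_k,x_{k+1}}=0$ for all $k$. Then $(x_k)$ is an alternating sequence for
the closed convex cones $K_1$ and $K_2$ generated by these two sets, and
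$K_1\cap K_2=\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{real:1}: By Fact~\ref{fact:proj}, it suffices to prove \eqref{eq:basic}. For
$l>k$ this is \eqref{eq:realB}. Let $l<k$ with $k-l$ odd. Then $x_l-x_{k+1}$ is
the sum of the vectors $q_i+q_{i+1}$ over $i\in\{l,l+2,\ldots,k-1\}$. For each
such $i$, \eqref{eq:realA} and the Cauchy--Schwarz inequality give
$\innp{q_k,q_i+q_{i+1}}\leq-d_{i+1}d_k+d_kd_{i+1}=0$.

\ref{real:2}: Now \eqref{eq:basic} says that $\innp{q_k,x_l}\leq0$ whenever $l-k$
is odd. Thus $q_{2k}\in K_2^{\ominus}$ and $q_{2k+1}\in K_1^{\ominus}$, and the
first assertion follows from Fact~\ref{fact:proj}. Let $z\in K_1\cap K_2$. Then
$\innp{q_j,z}\leq0$ for all $j$. Since $x_l\weakly0$, we get
$\innp{x_k,z}=\sum_{j\geq k}\innp{q_j,z}\leq0$ for all $k$. Hence
$z\in K_1\cap K_1^{\ominus}=\{0\}$.
\end{proof}

\begin{proposition}\label{prop:plane}
Every admissible sequence is the sequence of step lengths of an alternating
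sequence in $\RR^2$.
\end{proposition}

\begin{proof}
The numbers $\psi_k:=\arccos\gamma_k\in\left[0,\pi/2\right[$ are nonincreasing.
Put
\[
\varphi_k:=\sum_{j<k}(-1)^j\psi_j,\qquad
q_k:=(-1)^kd_k(\cos\varphi_k,\sin\varphi_k),\qquad x_k:=-\sum_{j<k}q_j .
\]
For $k<l$, the alternating sum $\omega_{k,l}:=\sum_{k\leq j<l}(-1)^{j-k}\psi_j$
lies in $[0,\psi_k]$, and $\innp{q_k,q_l}=(-1)^{l-k}d_kd_l\cos\omega_{k,l}$.

Let $l-k$ be odd and positive. Then
$\innp{q_k,q_l}\leq-d_kd_l\cos\psi_k=-d_{k+1}d_l$, which is \eqref{eq:realA}.
Moreover, $\omega_{k,l}=\omega_{k,l+1}+\psi_l$ and $d_{l+1}=d_l\cos\psi_l$, so
\[
\innp{q_k,x_l-x_{l+2}}
=d_kd_l\big(\cos\psi_l\cos\omega_{k,l+1}-\cos\omega_{k,l}\big)
=d_kd_l\sin\psi_l\sin\omega_{k,l+1}\geq0 .
\]
Summing these inequalities gives \eqref{eq:realB}. Apply
Lemma~\ref{lem:real}\ref{real:1}.
\end{proof}

In the second construction, each increase of the ratio $\gamma_k$ uses up a new
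orthogonal direction. This turns \eqref{eq:realB} into an equality.

\begin{proposition}\label{prop:strong}
Let $(d_k)$ be admissible with $\sum_ke_k^2<\infty$. Then $(d_k)$ is the sequence
of step lengths of an alternating sequence $(x_k)$ of type {\rm(S)} in a
separable Hilbert space, with $x_{2k}\to0$. If $\delta=0$, then the sets can be
chosen to be closed convex cones with $K_1\cap K_2=\{0\}$ and
$c_0(K_1,K_2)\leq\gamma$.
\end{proposition}

\begin{proof}
\emph{Step~1: The steps.} Define
\[
\lambda_k:=\prod_{i=0}^{\infty}\frac{\gamma_{k+2i}}{\gamma_{k+2i+1}} .
\]
All factors lie in $\left]0,1\right]$, and the product for
$\lambda_k\lambda_{k+1}$ telescopes. Therefore
\begin{equation}\label{eq:lambda}
\gamma\lambda_k\lambda_{k+1}=\gamma_k\quad\text{and}\quad
\gamma_k/\gamma\leq\lambda_k\leq\lambda_{k+2}\leq1 .
\end{equation}
Put $\tau_k:=\lambda_k^{-2}-1$, $\mu_k:=\lambda_kd_k$ and $\nu_k:=d_k/\lambda_k$.
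By \eqref{eq:lambda},
\begin{equation}\label{eq:munu}
0\leq\tau_{k+2}\leq\tau_k\to0,\qquad\mu_k\leq\nu_k,\qquad\nu_{k+1}=\gamma\mu_k .
\end{equation}
Choose unit vectors $u_0,u_1\in\RR^2$ with $\innp{u_0,u_1}=-\gamma$. For even $k$
let $u_k:=u_0$ and $I_k:=[0,\tau_k]$. For odd $k$ let $u_k:=u_1$ and
$I_k:=[-\tau_k,0]$. In $\mathcal{E}:=\RR^2\oplus L^2(\RR)$, define
\begin{equation}\label{eq:q}
q_k:=\mu_k\,(u_k,\mathbf{1}_{I_k}).
\end{equation}
For $k\leq l$ we obtain
\begin{equation}\label{eq:gram}
\innp{q_k,q_l}=
\begin{cases}
\mu_k\mu_l(1+\tau_l)=\mu_k\nu_l,&\text{if $l-k$ is even;}\\
-\gamma\mu_k\mu_l=-\mu_k\nu_{l+1}=-\nu_{k+1}\mu_l,&\text{if $l-k$ is odd.}
\end{cases}
\end{equation}
In particular, $\norm{q_k}=d_k$. Let $l-k$ be odd and positive. Then
$\lambda_l\geq\lambda_{k+1}$, so
$\innp{q_k,q_l}=-d_{k+1}d_l\lambda_l/\lambda_{k+1}\leq-d_{k+1}d_l$. This is
\eqref{eq:realA}. Also, $\innp{q_k,q_l+q_{l+1}}=0$ by \eqref{eq:gram}. With
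$s_k:=\sum_{j<k}q_j$, summation gives
\begin{equation}\label{eq:orth}
\innp{q_k,s_l-s_{k+1}}=0\quad\text{whenever $l-k$ is odd and positive.}
\end{equation}

\emph{Step~2: Convergence.} Let $k<l$ with $l-k$ even. We have
\[
\norm{s_l-s_k}^2=\sum_{k\leq j<l}\big(d_j^2+2\innp{q_j,s_l-s_{j+1}}\big).
\]
If $l-j$ is odd, then the inner product vanishes by \eqref{eq:orth}. If $l-j$ is
even, then by \eqref{eq:orth} it equals $\innp{q_j,q_{l-1}}$, which is at most
$-\delta^2$ by \eqref{eq:realA}. Half of the indices $j$ are of the second kind.
Hence $\norm{s_l-s_k}^2\leq\sum_{k\leq j<l}e_j^2$, and both $(s_{2k})$ and
$(s_{2k+1})$ converge.

Put $x_0:=\lim_ks_{2k}$ and $x_k:=x_0-s_k$. Then $x_{2k}\to0$, and
\eqref{eq:realB} holds with equality by \eqref{eq:orth}. The first assertion now
follows from Lemma~\ref{lem:real}\ref{real:1}.

\emph{Step~3: The cones.} Assume that $\delta=0$, so that $x_k\to0$. By
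\eqref{eq:orth}, $\innp{q_k,x_l}$ takes the same value for all
$l\in\{k+1,k+3,\ldots\}$. Letting $l\to\infty$, we find that
\begin{equation}\label{eq:orth2}
\innp{q_k,x_l}=0\quad\text{whenever $l-k$ is odd and positive.}
\end{equation}
So Lemma~\ref{lem:real}\ref{real:2} applies. Let $K_1$ and $K_2$ be the cones it
provides.

Let $k\leq l$ with $l-k$ even, and let $k\leq j<l$. By \eqref{eq:orth2} and
\eqref{eq:gram}, $\innp{q_j,x_l}$ is zero if $l-j$ is odd, and equals
$\innp{q_j,q_l}=\mu_j\nu_l$ if $l-j$ is even. Also,
$\norm{x_l}^2=\sum_{j\geq l}d_j^2$ by \eqref{eq:orth2}. Thus
\[
\innp{x_k,x_l}=\sum_{j\geq l}d_j^2
+\nu_l\sum_{\substack{k\leq j<l\\ l-j\text{ even}}}\mu_j .
\]
We have $d_{j+1}\leq\gamma d_j$, and \eqref{eq:munu} gives
$\mu_{j+1}\leq\gamma\mu_j$ and $\nu_{l+1}\leq\gamma\nu_l$. Consequently,
\begin{equation}\label{eq:entrywise}
\innp{x_{k+1},x_{l+1}}\leq\gamma^2\innp{x_k,x_l}\quad\text{whenever $l-k$ is even.}
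\end{equation}
Let $x=\sum_kt_kx_{2k}$ be a finite sum with $t_k\geq0$, and put
$x':=\sum_kt_kx_{2k+1}$. Then $\norm{x'}\leq\gamma\norm{x}$ by
\eqref{eq:entrywise}, and $x-x'=\sum_kt_kq_{2k}\in K_2^{\ominus}$. For
$y\in K_2$ it follows that
$\innp{x,y}\leq\innp{x',y}\leq\gamma\norm{x}\norm{y}$. Such vectors $x$ are dense
in $K_1$, so $c_0(K_1,K_2)\leq\gamma$.
\end{proof}

The third construction modifies the second. We single out orthonormal directions
in which the orbit above moves during disjoint periods of time, and we replace
them by the directions of the edges of the polygon in Lemma~\ref{lem:spiral}.
Each step involves at most one of these directions, so no step length changes.

\begin{proposition}\label{prop:weak}
Let $(d_k)$ be admissible with $\sum_ke_k^2<\infty$ and
$\sum_ke_k/\sqrt{k+1}=\infty$, and let $\rho>0$. Then $(d_k)$ is the sequence of
step lengths of an alternating sequence $(\tilde x_k)$ in a separable Hilbert
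space such that
\[
\tilde x_{2k}\weakly0\quad\text{and}\quad\norm{\tilde x_{2k}}\to\rho .
\]
In particular, $(\tilde x_k)$ is of type {\rm(W)}. If $\delta=0$, then the sets
can be chosen to be closed convex cones with trivial intersection.
\end{proposition}

\begin{proof}
We keep the notation of the preceding proof.

\emph{Step~1: A divergent series.} We have $\gamma=1$, since otherwise $(d_k)$
would decay geometrically. By \eqref{eq:lambda},
$1-\gamma_k^2=1-\lambda_k^2\lambda_{k+1}^2\leq\tau_k+\tau_{k+1}$. Furthermore,
$\mu_k\geq\gamma_0d_k$ and $\mu_{k+1}\geq\gamma_0^2d_k$. Hence
\[
w_k=d_k\sqrt{1-\gamma_k^2}
\leq\gamma_0^{-2}\big(\mu_k\sqrt{\tau_k}+\mu_{k+1}\sqrt{\tau_{k+1}}\big).
\]
By Lemma~\ref{lem:stechkin}, $\sum_kw_k=\infty$. Therefore
\begin{equation}\label{eq:div}
\sum_{k\in N}\mu_k\sqrt{\tau_k}=\infty ,
\end{equation}
where $N$ is either the set of even or the set of odd elements of $\NN$. By
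\eqref{eq:munu} and \eqref{eq:div}, $\tau_k>0$ for all $k\in N$. After reflecting
$\RR$ if necessary, we may assume that $I_k=[0,\tau_k]$ for $k\in N$ and
$I_k=[-\tau_k,0]$ for $k\notin N$.

\emph{Step~2: The directions.} For $\beta>0$, consider the grid
$G_\beta:=\{4^{-n}\beta:n\in\NN\}$ and the intervals
$J_n:=\left]4^{-n-1}\beta,4^{-n}\beta\right]$. Let $h_n$ be the Haar function that
equals $\abs{J_n}^{-1/2}$ on the left half of $J_n$, equals $-\abs{J_n}^{-1/2}$ on
the right half, and vanishes elsewhere. We regard $(h_n)$ as an orthonormal
sequence in $\mathcal{E}$. For $t\in J_n$, the function $\mathbf{1}_{[0,t]}$ is
orthogonal to every $h_i$ with $i\neq n$, and
\[
\phi_\beta(t):=\innp{\mathbf{1}_{[0,t]},h_n}
=\frac{\dist(t,G_\beta)}{\sqrt{\abs{J_n}}}\geq\frac{\dist(t,G_\beta)}{\sqrt{3t}} .
\]
A point of $G_\beta$ and a point of $G_{2\beta}$ differ by a factor of at least
$2$, so they cannot both lie in $\left]2t/3,4t/3\right[$. Hence
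$\phi_\beta(t)+\phi_{2\beta}(t)\geq\sqrt{t}/6$ for $0<t\leq\beta$. In view of
\eqref{eq:div}, we can fix $\beta\geq\max\{\tau_0,\tau_1\}$ such that
$\sum_{k\in N}\mu_k\phi_\beta(\tau_k)=\infty$.

For $k\in N$, let $p_k:=\mu_k\phi_\beta(\tau_k)\geq0$, and define $n(k)$ by
$\tau_k\in J_{n(k)}$. For $k\notin N$, let $p_k:=0$ and $n(k):=n(k+1)$. By
\eqref{eq:munu}, the sequence $(n(k))$ is nondecreasing and tends to infinity.
Let $\Pi$ be the orthogonal projector of $\mathcal{E}$ onto
$\{h_n:n\in\NN\}^{\perp}$. By \eqref{eq:q},
\begin{equation}\label{eq:split}
q_k=\Pi q_k+p_kh_{n(k)} .
\end{equation}
Put $b_n:=\sum_{n(k)=n}p_k$. Then $\sum_nb_n=\infty$. Since $x_{2k}\to0$,
\eqref{eq:split} gives
\begin{equation}\label{eq:coef}
\innp{x_l,h_n}=\sum_{j\geq l,\ n(j)=n}p_j\in[0,b_n].
\end{equation}
In particular, $b_n=\innp{x_0,h_n}$, so $\sum_nb_n^2<\infty$ by Bessel's
inequality.

\emph{Step~3: The replacement.} Take $(y_n)$ from Lemma~\ref{lem:spiral}. Write
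$y_n-y_{n+1}=b_n\eta_n$, where $\eta_n$ is a unit vector if $b_n>0$ and
$\eta_n:=0$ otherwise. In $\mathcal{E}\oplus L^2(\RR)$, define
\[
\tilde x_l:=(\Pi x_l,z_l),\quad\text{where}\quad
z_l:=y_0-\sum_{j<l}p_j\eta_{n(j)} .
\]
The steps are $\tilde q_k=(\Pi q_k,p_k\eta_{n(k)})$, and $\norm{\tilde q_k}=d_k$
by \eqref{eq:split}. For $l\geq1$ and $i:=n(l-1)$, \eqref{eq:coef} shows that
\begin{equation}\label{eq:z}
z_l=y_{i+1}+\innp{x_l,h_i}\eta_i ,
\end{equation}
which is a point of the segment joining $y_i$ and $y_{i+1}$. As $b_i\to0$, we get
$z_l\weakly0$ and $\norm{z_l}\to\rho$. Since $x_{2k}\to0$, it follows that
$\tilde x_{2k}\weakly0$ and $\norm{\tilde x_{2k}}\to\rho$.

\emph{Step~4: Verification.} If $l-k$ is odd, then $p_kp_l=0$, so
$\innp{\tilde q_k,\tilde q_l}=\innp{q_k,q_l}$. Thus \eqref{eq:realA} carries over
to the new sequence. Next we claim that
\begin{equation}\label{eq:compare}
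\innp{\tilde q_k,\tilde x_l}\leq\innp{q_k,x_l}
\quad\text{for $l>k$, with equality for $l=k+1$.}
\end{equation}
Put $n:=n(k)$. By \eqref{eq:split},
\[
\innp{\tilde q_k,\tilde x_l}-\innp{q_k,x_l}
=p_k\big(\innp{\eta_n,z_l}-\innp{h_n,x_l}\big).
\]
We may assume that $p_k>0$, so that $\eta_n$ is a unit vector. There are two
cases.

\emph{Case~1:} $n(l-1)=n$. This includes $l=k+1$. By \eqref{eq:z} and
$\innp{\eta_n,y_{n+1}}=0$, we have $\innp{\eta_n,z_l}=\innp{h_n,x_l}$.

\emph{Case~2:} $n(l-1)>n$. Then $\innp{h_n,x_l}=0$ by \eqref{eq:coef}. By
\eqref{eq:z}, $z_l$ is a convex combination of points $y_i$ with $i>n$. So
$\innp{\eta_n,z_l}\leq0$ by Lemma~\ref{lem:spiral}.

This proves \eqref{eq:compare}. Hence \eqref{eq:realB} carries over as well, and
Lemma~\ref{lem:real}\ref{real:1} applies. If $\delta=0$, then
$\tilde x_k\weakly0$, and $\innp{\tilde q_k,\tilde x_{k+1}}=0$ by
\eqref{eq:compare} and \eqref{eq:orth2}. In that case
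Lemma~\ref{lem:real}\ref{real:2} provides the cones.
\end{proof}

\subsection*{The classification}

\begin{theorem}\label{thm:steps}
Suppose that $\HH$ is infinite-dimensional. A sequence $(d_k)$ of positive
numbers is the sequence of step lengths of an alternating sequence in $\HH$ if
and only if it is admissible. For admissible $(d_k)$, the following hold:
\begin{enumerate}
\item\label{steps:1} If $\sum_ke_k/\sqrt{k+1}<\infty$, then every alternating
sequence with these step lengths is of type {\rm(S)}.
\item\label{steps:2} If $\sum_ke_k^2=\infty$, then every alternating sequence
with these step lengths is of type {\rm(U)}.
\item\label{steps:3} If $\sum_ke_k/\sqrt{k+1}=\infty$ and $\sum_ke_k^2<\infty$,
then each of the types {\rm(S)}, {\rm(W)} and {\rm(U)} occurs in $\HH$ with these
step lengths. In finite-dimensional spaces only type {\rm(U)} occurs.
\end{enumerate}
\end{theorem}

\begin{proof}
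Every separable Hilbert space is isometric to a closed subspace of $\HH$, so the
three constructions can be carried out in $\HH$. The first assertion follows from
Lemma~\ref{lem:nec}\ref{nec:1} and Proposition~\ref{prop:plane}.

\ref{steps:1}: By Lemma~\ref{lem:nec}\ref{nec:2} and Lemma~\ref{lem:stechkin},
$\sum_k\norm{x_k-x_{k+2}}\leq\sum_kw_k<\infty$.

\ref{steps:2}: Let $l$ be even. Summing Lemma~\ref{lem:nec}\ref{nec:3} over
$k\in\{0,2,\ldots,l-2\}$ gives
\[
\norm{x_0-x_l}^2\geq\sum_{j<l,\ j\text{ odd}}(d_j^2-d_l^2).
\]
As $l\to\infty$, the right side increases to $\sum_{j\text{ odd}}e_j^2$. This sum
is infinite because $(e_j)$ is nonincreasing. Now use Fact~\ref{fact:types}.

\ref{steps:3}: Types (S) and (W) occur by Propositions~\ref{prop:strong}
and~\ref{prop:weak}. Let $(x_k)$ have step lengths $(d_k)$ in a
finite-dimensional space. By Lemma~\ref{lem:nec}\ref{nec:3}, $(x_{2k})$ is
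self-contracted. By Lemma~\ref{lem:nec}\ref{nec:2} and Lemma~\ref{lem:stechkin},
$\sum_k\norm{x_{2k}-x_{2k+2}}\geq\sum_kw_{2k+1}=\infty$. Hence $(x_{2k})$ is
unbounded by Fact~\ref{fact:length}, and $(x_k)$ is of type (U). Such a sequence
exists by Proposition~\ref{prop:plane}.
\end{proof}

\section{Angles between closed convex cones}\label{sec:cones}

We now determine the convergence curves that belong to a given minimal angle.
After that we fix the cones and vary the starting point.

\subsection*{Attainable sequences of angles}

\begin{lemma}\label{lem:cone}
Let $K_1$ and $K_2$ be closed convex cones with $K_1\cap K_2=\{0\}$, and let
$(x_k)$ be an alternating sequence for $(K_1,K_2)$ with $x_1\neq0$. Then no $x_k$
vanishes. The angles $\alpha_k$ between $x_k$ and $x_{k+1}$ form a nonincreasing
sequence in $\left]0,\pi/2\right[$, and
\begin{equation}\label{eq:trig}
\norm{x_{k+1}}=\norm{x_k}\cos\alpha_k,\qquad d_k=\norm{x_k}\sin\alpha_k,\qquad
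\frac{d_{k+1}}{d_k}=\frac{\sin\alpha_{k+1}}{\tan\alpha_k}.
\end{equation}
Moreover, $(x_k)$ converges in norm if and only if $\sum_k\alpha_k^2=\infty$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:proj}, $\innp{q_k,x_{k+1}}=0$ and $\innp{q_{k+1},x_k}\leq0$.
Hence
\[
\norm{x_{k+1}}^2=\innp{x_k,x_{k+1}}\leq\innp{x_k,x_{k+2}}\leq\norm{x_k}\norm{x_{k+2}} .
\]
By induction no $x_k$ vanishes, and $\cos\alpha_k=\norm{x_{k+1}}/\norm{x_k}$ is
positive and nondecreasing. Pythagoras' theorem gives
$d_k=\norm{x_k}\sin\alpha_k$. If $\alpha_k=0$, then
$x_k=x_{k+1}\in K_1\cap K_2$, which is impossible. This proves \eqref{eq:trig}.
A norm limit of $(x_k)$ lies in $K_1\cap K_2=\{0\}$. So $(x_k)$ converges in norm
if and only if $\prod_k\cos\alpha_k=0$, that is, if and only if
$\sum_k\alpha_k^2=\infty$.
\end{proof}

Thus the next theorem covers every alternating sequence for such cones, apart
from those that reach $0$ in a single step.

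\begin{theorem}\label{thm:angles}
Suppose that $\HH$ is infinite-dimensional. Let $\theta\in\left[0,\pi/2\right[$,
and let $(\alpha_k)$ be a sequence in $\left]0,\pi/2\right[$. Then the following
statements are equivalent:
\begin{enumerate}
\item\label{ang:1} There exist closed convex cones $K_1$ and $K_2$ in $\HH$ with
$K_1\cap K_2=\{0\}$ and minimal angle $\theta$, and an alternating sequence
$(x_k)$ of nonzero vectors for $(K_1,K_2)$, such that $\alpha_k$ is the angle
between $x_k$ and $x_{k+1}$ for every $k$.
\item\label{ang:2} The sequence $(\alpha_k)$ has the following three properties:
\begin{enumerate}
\item[{\rm(a)}] $\alpha_k\geq\theta$ for every $k$;
\item[{\rm(b)}] the sequence $(\sin\alpha_{k+1}/\tan\alpha_k)$ is nondecreasing;
\item[{\rm(c)}] $\sum_k\alpha_k/\sqrt{k+1}=\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{ang:1}$\Rightarrow$\ref{ang:2}: Property (a) follows from the definition of
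the minimal angle. Property (b) follows from \eqref{eq:trig} and
Lemma~\ref{lem:nec}\ref{nec:1}.

Suppose that $A:=\sum_k\alpha_k/\sqrt{k+1}$ is finite. Since
$d_k\leq\norm{x_0}\alpha_k$, we have $\sum_kd_k/\sqrt{k+1}<\infty$. So $\delta=0$,
and $(x_k)$ converges in norm by Theorem~\ref{thm:steps}\ref{steps:1}. On the
other hand, $(\alpha_k)$ is nonincreasing, which gives
$\alpha_k\sqrt{k+1}\leq\sum_{j\leq k}\alpha_j/\sqrt{j+1}\leq A$. Hence
$\sum_k\alpha_k^2\leq A^2$. This contradicts Lemma~\ref{lem:cone}, and (c)
follows.

\ref{ang:2}$\Rightarrow$\ref{ang:1}: Put $r_k:=\prod_{j<k}\cos\alpha_j$,
$d_k:=r_k\sin\alpha_k$ and $\rho:=\lim_kr_k$. Then
\begin{equation}\label{eq:r}
r_k^2=\rho^2+\sum_{j\geq k}d_j^2 .
\end{equation}
By (b), the ratios $\gamma_k=d_{k+1}/d_k$ are nondecreasing. They do not exceed
$1$, because $d_k\to0$. So $(d_k)$ is admissible, $\delta=0$, and
$\sum_ke_k^2<\infty$. Consider any alternating sequence $(x_k)$ for two cones
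with trivial intersection that has step lengths $(d_k)$ and satisfies
$\norm{x_k}\to\rho$. By \eqref{eq:trig} and \eqref{eq:r}, it satisfies
$\norm{x_k}=r_k$, and so its angles are $(\alpha_k)$. It remains to find such a
sequence for cones with minimal angle $\theta$.

\emph{Case~1:} $\rho>0$. Then $d_k\geq\rho\sin\alpha_k\geq2\rho\alpha_k/\pi$. So
$\sum_kd_k/\sqrt{k+1}=\infty$ by (c), and Proposition~\ref{prop:weak} provides
the cones and the sequence. Because $\alpha_k\to0$, the minimal angle of these
cones is $0$, and also $\theta=0$ by (a).

\emph{Case~2:} $\rho=0$. Since $d_{j+1}\geq\gamma_kd_j$ for $j\geq k$,
\eqref{eq:r} and (a) give $\gamma_k\leq r_{k+1}/r_k\leq\cos\theta$. Hence
$\gamma\leq\cos\theta$. Proposition~\ref{prop:strong} provides the sequence
$(x_k)$ and cones $K_1,K_2$ with trivial intersection and
$c_0(K_1,K_2)\leq\cos\theta$.

To obtain equality, take closed subspaces $M_1,M_2$ of $\ell^2$ with trivial
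intersection and minimal angle $\theta$. For $\theta>0$, two lines will do. For
$\theta=0$, take the closed spans of $\{f_{2n}\}$ and of
$\{f_{2n}+f_{2n+1}/(n+1)\}$, where $(f_n)$ is an orthonormal basis. The cones
$K_1\times M_1$ and $K_2\times M_2$ have trivial intersection, and $((x_k,0))$ is
an alternating sequence for them. By the Cauchy--Schwarz inequality,
\[
c_0(K_1\times M_1,K_2\times M_2)=\max\{c_0(K_1,K_2),c_0(M_1,M_2)\}=\cos\theta .
\]

In both cases the ambient space is separable, so it embeds in $\HH$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For subspaces, the spectral theorem applied to
$\Pro_{K_1}\Pro_{K_2}\Pro_{K_1}$ gives $d_k^2=\int t^k\,d\mu(t)$ for some measure
$\mu$ on $\left[0,1\right[$. So Hankel matrices of every size formed from
$(d_k^2)$ are positive semidefinite. For cones, only the conditions on
consecutive $2\times2$ blocks survive. For example, $\gamma_0=\gamma_1$ forces
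$\mu$ to be a point mass, and hence forces all ratios to agree. With cones, the
step lengths can pass through any number of exactly geometric phases with
increasing ratios.
\item If $\norm{x_0}=1$, then Lemma~\ref{lem:cone} gives
$\norm{x_1}^k\leq\norm{x_k}\leq\cos^k\theta$ for $k\geq1$. By \eqref{eq:c0}, the
supremum of $\norm{x_k}$ over $x_0\in K_1\cap\mathbf{B}_{\HH}$ therefore equals
$\cos^k\theta$ for every pair of closed convex cones with trivial intersection.
This is the conic form of the identity of Kayalar and Weinert \cite{KW}.
\end{enumerate}
\end{remark}

\subsection*{Linear versus arbitrarily slow convergence}

Let $C_1,\ldots,C_m$ be nonempty closed convex sets. We call $(x_k)$ a
\emph{projection sequence} if each $x_{k+1}$ is the projection of $x_k$ onto one
of these sets, chosen in any manner. We write
\[
\Delta(x):=\max_{1\leq i\leq m}\dist(x,C_i).
\]

\begin{theorem}\label{thm:dichotomy}
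Let $K_1,\ldots,K_m$ be closed convex cones with $K_1\neq\{0\}$ and
$K_1\cap\cdots\cap K_m=\{0\}$. Put
$\kappa:=\inf\{\Delta(u):u\in K_1\cap\mathbf{S}_{\HH}\}$. If $m=2$, then $\kappa$
is the sine of the minimal angle. In general, the following hold:
\begin{enumerate}
\item\label{dich:1} If $\kappa>0$, then
$\norm{\Pro_{K_1}\Pro_{K_m}\cdots\Pro_{K_2}x}^2\leq(1-\kappa^2/m)\norm{x}^2$ for
every $x\in K_1$.
\item\label{dich:2} If $\kappa=0$, then for every sequence $\varepsilon_k\to0$ of
positive numbers there is $x_0\in K_1$ such that every projection sequence
starting at $x_0$ satisfies $\norm{x_k}\geq\varepsilon_k$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statement for $m=2$ follows from \eqref{eq:c0} and Pythagoras' theorem. For
every projection sequence, Fact~\ref{fact:proj} and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:path}
\sum_{j<k}\norm{x_j-x_{j+1}}\leq\sqrt{k}\,\big(\norm{x_0}^2-\norm{x_k}^2\big)^{1/2}.
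\end{equation}

\ref{dich:1}: This is the standard argument; compare \cite{DH3}. One cycle
starting at $x_0=x$ visits every cone. So the left side of \eqref{eq:path}, with
$k=m$, is at least $\Delta(x)\geq\kappa\norm{x}$.

\ref{dich:2}: Let $v\in\mathbf{S}_{\HH}$. Each step $x_j-x_{j+1}$ lies in some
$K_i^{\ominus}$, and then
$\innp{x_j-x_{j+1},v}\leq\innp{x_j-x_{j+1},v-\Pro_{K_i}v}
\leq\norm{x_j-x_{j+1}}\Delta(v)$. By \eqref{eq:path},
\begin{equation}\label{eq:lower}
\norm{x_k}\geq\innp{x_k,v}\geq\innp{x_0,v}-\sqrt{k}\,\norm{x_0}\Delta(v).
\end{equation}
By homogeneity we may assume that $\varepsilon_k\leq1$. Choose integers
$0=k_0<k_1<\cdots$ with $\varepsilon_k\leq2^{-n}$ for $k\geq k_n$.

Since $\kappa=0$, there is a sequence in $K_1\cap\mathbf{S}_{\HH}$ along which
$\Delta$ tends to $0$. Its weak cluster points lie in every $K_i$, so it
converges weakly to $0$. We can therefore select from it vectors
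$v_0,v_1,\ldots$ with
\[
\sqrt{k_{n+1}}\,\Delta(v_n)\leq2^{-n-3}\quad\text{and}\quad
\abs{\innp{v_i,v_n}}\leq2^{-n-3}\quad(i<n).
\]
The second bound then holds for all $i\neq n$. Put
$x_0:=\sum_n2^{1-n}v_n\in K_1$. Then $\norm{x_0}\leq4$ and
$\innp{x_0,v_n}\geq2^{1-n}-2^{-n-1}$. For $k_n\leq k<k_{n+1}$, \eqref{eq:lower}
with $v=v_n$ yields
$\norm{x_k}\geq2^{1-n}-2^{-n-1}-2^{-n-1}=2^{-n}\geq\varepsilon_k$.
\end{proof}

\section{Applications and conclusion}\label{sec:appl}

When a projection method is run, one observes the residual $\Delta(x_k)$ rather
than the distance to the limit. For an alternating sequence this residual is
$d_k$. It is therefore natural to ask which residual estimates certify norm
convergence. The series from Theorem~\ref{thm:steps} does so for any number of
sets and any order of projections.

\begin{proposition}\label{prop:anyorder}
Let $(x_k)$ be a projection sequence for nonempty closed convex sets
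$C_1,\ldots,C_m$. If $\sum_k\Delta(x_k)/\sqrt{k+1}<\infty$, then $(x_k)$
converges in norm to a point of $C_1\cap\cdots\cap C_m$.
\end{proposition}

\begin{proof}
Repeated use of Lemma~\ref{lem:fejer} with $z=x_j$ gives
$\norm{x_l-x_j}\leq\sqrt{l-j}\,\Delta(x_j)$ for $l\geq j$. Let $j_n$ minimize
$\Delta(x_j)$ over $2^n\leq j<2^{n+1}$. By hypothesis,
$\sum_n2^{n/2}\Delta(x_{j_n})<\infty$. For $j_n\leq l\leq j_{n+1}$ we have
$\norm{x_l-x_{j_n}}\leq2^{1+n/2}\Delta(x_{j_n})$. Hence $(x_k)$ is a Cauchy
sequence. Its limit lies in every $C_i$ because $\Delta(x_{j_n})\to0$.
\end{proof}

For two sets we can decide exactly which estimates suffice. Given positive
numbers $(\varepsilon_k)$, let $(\check\varepsilon_k)$ be the termwise supremum of
all admissible sequences $(d_k)$ with $d_k\leq\varepsilon_k$ for every $k$. This
supremum is again admissible. If there is no such sequence, put
$\check\varepsilon_k:=0$.

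\begin{corollary}\label{cor:majorant}
Suppose that $\HH$ is infinite-dimensional, and let $(\varepsilon_k)$ be any
sequence of positive numbers. Then the following statements are equivalent:
\begin{enumerate}
\item\label{maj:1} Every alternating sequence for two intersecting closed convex
sets that satisfies $d_k\leq\varepsilon_k$ for all $k$ converges in norm.
\item\label{maj:2} $\sum_k\check\varepsilon_k/\sqrt{k+1}<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{maj:2}$\Rightarrow$\ref{maj:1}: Either the sequence is eventually constant,
or $(d_k)$ is admissible. In the latter case $d_k\leq\check\varepsilon_k$, and
Proposition~\ref{prop:anyorder} applies.

\ref{maj:1}$\Rightarrow$\ref{maj:2}: Suppose that \ref{maj:2} fails, and put
$a_n:=2^{n/2}\check\varepsilon_{2^n}$. By condensation, $\sum_na_n=\infty$. Let
$G:=\{n\geq1:a_{n-1}\leq2a_n\}$. The indices $n\geq1$ outside $G$ contribute at
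most half of any partial sum of $\sum_na_n$. Hence $\sum_{n\in G}a_n=\infty$.

For $n\in G$ we have $\check\varepsilon_{2^n}\geq\check\varepsilon_{2^{n-1}}/4$.
By log-convexity, $\check\varepsilon_{j+1}/\check\varepsilon_j\geq16^{-1/2^n}$ for
$j\geq2^n$. Together with monotonicity, this gives
\[
\check\varepsilon_k\geq a_n2^{-n/2}16^{-k/2^n}\qquad(k\in\NN,\ n\in G).
\]
Split $G$ into finite groups $G_1,G_2,\ldots$, on each of which the sum of the
$a_n$ is at least $1$. On $G_i$, scale the $a_n$ down to positive numbers $a_n'$
with sum $1/i$. Then $\sum_{n\in G}a_n'=\infty$ and
$\sum_{n\in G}(a_n')^2<\infty$. Define
\[
d_k:=\sup_{n\in G}\,a_n'2^{-n/2}16^{-k/2^n}.
\]
This sequence is admissible, and $d_k\leq\varepsilon_k$. Moreover,
$\sum_kd_k^2\leq2\sum_{n\in G}(a_n')^2<\infty$. Since
$2^{n/2}d_{2^n}\geq a_n'/16$ for $n\in G$, we also have
$\sum_kd_k/\sqrt{k+1}=\infty$. By Proposition~\ref{prop:weak}, \ref{maj:1} fails.
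\end{proof}

The last example shows that the logarithmic threshold is already attained when
one set is a hyperplane. As in \cite{BMR}, an example of that form transfers to
other algorithms.

\begin{example}\label{ex:log}
\begin{enumerate}
\item\label{log:1} If a projection sequence satisfies
$\Delta(x_k)=O(k^{-1/2}(\log k)^{-p})$ with $p>1$, then it converges in norm. For
$p=1$ this is false, even for a hyperplane and a closed convex cone.
\item\label{log:2} Let $f$ be a convex function on a Hilbert space that has a
minimizer and a $1$-Lipschitz gradient, and let $z_{k+1}:=z_k-\nabla f(z_k)$. If
$f(z_k)-\min f=O(k^{-1}(\log k)^{-p})$ with $p>2$, then $(z_k)$ converges in
norm. For $p=2$ this is false.
\end{enumerate}
\end{example}

\begin{proof}
\ref{log:1}: The first assertion follows from Proposition~\ref{prop:anyorder}.
For $k=0$ and for odd $k$, put $d_k:=(k+2)^{-1/2}/\log(k+2)$. For even $k\geq2$,
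put $d_k:=\sqrt{d_{k-1}d_{k+1}}$. Then $(\log d_k)$ is a piecewise linear
interpolant of a decreasing convex function, so $(d_k)$ is admissible. It has
order $k^{-1/2}/\log k$, so Proposition~\ref{prop:weak} applies. It yields cones
$K_1,K_2$ and a sequence $(\tilde x_k)$ of type (W).

For odd $k$ we have $\gamma_k=\gamma_{k+1}$. Hence $\lambda_k=1$ and $\tau_k=0$
for all odd $k$. By \eqref{eq:q}, all steps $\tilde q_k$ with odd $k$ are then
positive multiples of a single unit vector $u$. Put $M:=\{u\}^{\perp}$. Since
$\innp{\tilde q_{2k+1},\tilde x_{2k+2}}=0$, we have
$\tilde x_{2k+2}=\Pro_M\tilde x_{2k+1}$. So $(\tilde x_{k+2})$ is an alternating
sequence for $(M,K_2)$.

\ref{log:2}: The descent inequality gives
$\norm{z_k-z_{k+1}}^2\leq2(f(z_k)-f(z_{k+1}))$. By the Cauchy--Schwarz
inequality,
\[
\sum_{2^n\leq k<2^{n+1}}\norm{z_k-z_{k+1}}
\leq\big(2^{n+1}(f(z_{2^n})-\min f)\big)^{1/2}=O(n^{-p/2}),
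\]
which is summable in $n$ for $p>2$. For $p=2$, take $M$ and $K_2$ from
\ref{log:1}, and define $f:=\frac12\dist(\cdot,K_2)^2$ on $M$. Then $\min f=0$,
and $\nabla f(z)=\Pro_M(z-\Pro_{K_2}z)$ is $1$-Lipschitz. The points
$z_k:=\tilde x_{2k+2}$ satisfy $z_{k+1}=z_k-\nabla f(z_k)$ and
$f(z_k)=d_{2k+2}^2/2$, and they do not converge in norm.
\end{proof}

In summary, for two closed convex cones with trivial intersection, the minimal
angle, one monotonicity condition and one divergent series are the only
constraints on the convergence curve (Theorem~\ref{thm:angles}). For general
closed convex sets, two series formed from the step lengths determine the
possible limit behaviours (Theorem~\ref{thm:steps}), and this identifies the
residual estimates that guarantee norm convergence
(Corollary~\ref{cor:majorant}). For a fixed pair of cones with trivial
intersection, a zero minimal angle always produces arbitrarily slow orbits
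(Theorem~\ref{thm:dichotomy}). We do not know which of the sequences in
Theorem~\ref{thm:angles} can be realized in a given finite dimension, nor which
convergence curves occur for cyclic projections onto three or more cones.

\end{document}
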